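# A Short Proof of a Corrected Rank Bound for Gaussian Kernel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bermanis, Averbuch and Coifman stated a bound on the numerical rank of a Gaussian kernel matrix in terms of boxes that contain the data, independently of the number of data points. We show that their inequality is false as stated, and give a short proof of a corrected one. The corrected bound has the same sum-of-products form and the same dependence on the side lengths and the length parameter. It holds for arbitrary data in every dimension, and the boxes need not be separated. The proof integrates Bessel's inequality over a family of modulated Gaussians. In one dimension, we show that the leading constant is asymptotically optimal and that an additive logarithmic term is necessary. In higher dimensions, we recover the original inequality for large boxes and high precision.

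**Keywords:** Gaussian kernel, numerical rank, effective dimension, phase space, Bessel's inequality.

## 1 Introduction

Kernel methods represent a dataset $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ by a matrix of affinities. For the Gaussian kernel with length parameter $\epsilon>0$, this matrix is

$$(G_\epsilon)_{k,k'}\triangleq\exp\left(-\|x_k-x_{k'}\|^2/\epsilon\right).\tag{1.1}$$

Its numerical rank $R_\delta(G_\epsilon)$ counts the eigenvalues that are at least $\delta$ times the largest one. In the multiscale extension scheme of Bermanis, Averbuch and Coifman [6], an estimate of this rank determines how many points are sampled at each scale.

The main theoretical result of [6] concerns data contained in boxes $B_1,\dots,B_c$, where $B_j$ has side lengths $L_1^{(j)},\dots,L_d^{(j)}$. It asserts that

$$R_\delta(G_\epsilon)\le\sum_{j=1}^c\prod_{i=1}^dC\big(L_i^{(j)},\epsilon,\delta\big),\qquad C(L,\epsilon,\delta)\triangleq\frac{2L}{\pi}\sqrt{\frac{\ln(1/\delta)}{\epsilon}}+1.\tag{1.2}$$

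This is Proposition 3.7 of [6] for one box, and Proposition 3.12 for boxes around well-separated clusters.

Eq. 1.2 cannot be proved at its stated strength, because it fails in three ways. (a) Two points violate it at the recommended precision $\delta=0.1$. (b) On the line, the coefficient of $L$ is too small for every $0<\delta<1$. (c) As $\delta\to0$, the additive term $1$ must be replaced by a term of order at least $\ln(1/\delta)$, whatever constant replaces $2/\pi$.

We prove that Eq. 1.2 becomes true, for every cover of the data by boxes, when $C$ is replaced by

$$C_\theta(L,\epsilon,\delta)\triangleq\frac{2L}{\pi}\sqrt{\frac{(1+\theta)\Lambda}{\epsilon}}+\frac{1+\theta}{2\sqrt\theta}\,\Lambda,\qquad\Lambda\triangleq1+\ln(1/\delta).\tag{1.3}$$

Here $\theta>0$ is arbitrary. The choices $\theta=1$ and $\theta=1/\Lambda$ give, respectively,

$$\frac{2\sqrt2\,L}{\pi}\sqrt{\frac\Lambda\epsilon}+\Lambda\qquad\text{and}\qquad\frac{2L}{\pi}\sqrt{\frac{\ln(1/\delta)+2}{\epsilon}}+\frac{(\Lambda+1)\sqrt\Lambda}{2}.$$

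The first has an additive term of the smallest possible order. The second keeps the constant $2/\pi$. Thus the qualitative conclusion of [6] stands: the bound does not depend on $n$, and its leading term is proportional to the volume of the boxes times $\epsilon^{-d/2}$.

Section 2 reviews earlier work. Section 3 proves the corrected bound and derives its consequences. Section 4 establishes (a)–(c).

## 2 Related works

The argument in [6] starts with circulant matrices on a circle. It passes to arbitrary points by a limit, to intervals by rescaling, to boxes by tensor products, and to clusters by discarding off-diagonal blocks. Several steps are not justified. Its Lemma 3.3 inserts termwise upper bounds into an alternating series. Its Proposition 3.4 assumes that numerical rank cannot increase on passing to a principal submatrix, although the threshold decreases along with the largest eigenvalue. The tensor step treats only product sets. Our proof uses none of these reductions. Cover-based bounds were developed further in [7], whose results we neither use nor assess.

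Eigenvalue bounds for arbitrary data also follow from low-rank approximations of the kernel. These include scattered data approximation [4], Taylor expansion [1] and equispaced Fourier expansion [3]. Janz, Akhavan and Tsybakov [8] give a short general principle that turns such approximations into bounds on the effective dimension $\operatorname{tr}G_\epsilon(G_\epsilon+\lambda I)^{-1}$. For a fixed cube and fixed $\epsilon$, they obtain the sharp order $(\ln a/\ln\ln a)^d$, where $a=n/\lambda$. In that regime their rate improves on ours by the double logarithm. These estimates compare eigenvalues with $n$ rather than with $\|G_\epsilon\|$. The ratio $n/\|G_\epsilon\|$ can be as large as the rescaled volume of the box, so a direct conversion puts this volume inside the logarithm.

The closest estimate in form is Corollary 18 of Avron et al. [2]. For fixed $d$ and $\epsilon$, it bounds the effective dimension in a cube of side $L$ by $O(L^d\ln^{d/2}a+\ln^{2d}a)$. It is obtained by estimating a leverage function of the frequency and integrating it. We integrate over position and frequency together. Our proof constructs no approximation of the kernel, so it has no truncation or aliasing errors to estimate.

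The counting device is classical. It is the coherent-state method of Berezin [5] and Lieb [9], and it is close to the use of Bessel's inequality by Nitzan and Olevskii [10] in their proof of Landau's density theorems. The step specific to our problem is Lemma 3.2. There, the nearest-point inequality for convex sets gives an estimate directly in terms of $\|G_\epsilon\|$.

## 3 Numerical rank of a Gaussian kernel matrix

Let $\sigma_0\ge\sigma_1\ge\cdots$ be the nonzero singular values of $G_\epsilon$. Fix $0<\delta\le1$, and write $\ell=\ln(1/\delta)$, so that $\Lambda=\ell+1$.

**Definition 3.1.** Let $F(a)\triangleq\min\{1,a/\delta\}$ for $a\ge0$. The *numerical rank* and the *soft rank* of $G_\epsilon$ are

$$R_\delta(G_\epsilon)\triangleq\#\{m:\sigma_m\ge\delta\sigma_0\},\qquad S_\delta(G_\epsilon)\triangleq\sum_mF(\sigma_m/\sigma_0).$$

Clearly $R_\delta\le S_\delta$. A *box* is a closed rectangular box in any orientation. Dividing all lengths by $\sqrt\epsilon$, we assume in the proofs that $\epsilon=1$.

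### 3.1 Samples in a convex set

We first realize the kernel matrix as a Gram matrix and test it against modulated Gaussians. Fix $\theta>0$. For $x,t,\xi\in\mathbb R^d$, define unit vectors in $L^2(\mathbb R^d)$ by

$$\phi_x(y)\triangleq(4/\pi)^{d/4}e^{-2\|y-x\|^2},\qquad\psi_{t,\xi}(y)\triangleq(4\theta/\pi)^{d/4}e^{-2\theta\|y-t\|^2+i\xi\cdot y}.$$

Completing the square gives $\langle\phi_x,\phi_{x'}\rangle=e^{-\|x-x'\|^2}$ and

$$|\langle\phi_x,\psi_{t,\xi}\rangle|^2=\kappa\,e^{-\alpha\|x-t\|^2-\beta\|\xi\|^2},\qquad\alpha=\frac{4\theta}{1+\theta},\quad\beta=\frac1{4(1+\theta)},\tag{3.1}$$

where $\kappa$ depends only on $\theta$ and $d$. Plancherel's theorem in $\xi$, followed by integration in $t$, gives

$$\iint|\langle f,\psi_{t,\xi}\rangle|^2\,\frac{dt\,d\xi}{(2\pi)^d}=\|f\|^2,\qquad f\in L^2(\mathbb R^d).\tag{3.2}$$

We have $G_1=A^*A$, where $A:\mathbb C^n\to L^2(\mathbb R^d)$ is given by $Av=\sum_kv_k\phi_{x_k}$. The singular value decomposition of $A$ provides orthonormal functions $u_m$ such that

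$$\sum_k|\langle\phi_{x_k},f\rangle|^2=\sum_m\sigma_m|\langle u_m,f\rangle|^2\le\sigma_0\|f\|^2.\tag{3.3}$$

**Lemma 3.2.** *Let $B\subset\mathbb R^d$ be nonempty, closed and convex, and let $w_B(t,\xi)\triangleq e^{-\alpha\operatorname{dist}(t,B)^2-\beta\|\xi\|^2}$. Then*

$$\sum_{k:\,x_k\in B}|\langle\phi_{x_k},\psi_{t,\xi}\rangle|^2\le\sigma_0\,w_B(t,\xi).$$

*Proof.* Let $p$ be the point of $B$ nearest to $t$. For $x\in B$, convexity gives $(x-p)\cdot(t-p)\le0$, hence $\|x-t\|^2\ge\|x-p\|^2+\|p-t\|^2$. By Eq. 3.1,

$$|\langle\phi_x,\psi_{t,\xi}\rangle|^2\le w_B(t,\xi)\,|\langle\phi_x,\psi_{p,0}\rangle|^2.$$

Sum over the data points in $B$, and apply Eq. 3.3 to $f=\psi_{p,0}$. $\square$

### 3.2 The volume associated with a box

The constant of Eq. 1.3 comes from the area of a rectangle with two half-ellipses attached.

**Lemma 3.3.** *If $B$ is a box with side lengths $L_1,\dots,L_d$, then*

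$$\iint F\big(w_B(t,\xi)\big)\frac{dt\,d\xi}{(2\pi)^d}\le\prod_{i=1}^dC_\theta(L_i,1,\delta).$$

*Proof.* For $a,b\in[0,1]$,

$$F(ab)\le\min\{1,a/\delta,b/\delta,ab/\delta^2\}=F(a)F(b).\tag{3.4}$$

In coordinates parallel to the sides of $B$, the function $w_B$ is a product of its one-dimensional versions. It therefore suffices to treat an interval $B$ of length $L$.

Let $q\ge0$ be a function for which the measure $V(\rho)$ of $\{q\le\rho\}$ is concave in $\rho\ge0$. Since $F(e^{-q})=\int_0^\infty e^{-v}\mathbf 1_{\{q\le\ell+v\}}\,dv$, Jensen's inequality gives

$$\int F(e^{-q})=\int_0^\infty e^{-v}V(\ell+v)\,dv\le V(\Lambda).\tag{3.5}$$

For $q(t,\xi)=\alpha\operatorname{dist}(t,B)^2+\beta\xi^2$, the set $\{q\le\rho\}$ consists of a rectangle and two half-ellipses. Its area is

$$V(\rho)=2L\sqrt{\rho/\beta}+\pi\rho/\sqrt{\alpha\beta}.$$

This function is concave, and $V(\Lambda)=2\pi\,C_\theta(L,1,\delta)$. $\square$

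### 3.3 Samples in a union of boxes

We can now prove the main result.

**Proposition 3.4.** *Let $X\subset B_1\cup\dots\cup B_c\subset\mathbb R^d$ be a finite dataset, where $B_j$ is a box with side lengths $L_1^{(j)},\dots,L_d^{(j)}$. Then, for all $\epsilon>0$, $0<\delta\le1$ and $\theta>0$,*

$$R_\delta(G_\epsilon)\le S_\delta(G_\epsilon)\le\sum_{j=1}^c\prod_{i=1}^dC_\theta\big(L_i^{(j)},\epsilon,\delta\big).\tag{3.6}$$

*Proof.* Let

$$D(t,\xi)\triangleq\sum_mF(\sigma_m/\sigma_0)\,|\langle u_m,\psi_{t,\xi}\rangle|^2.$$

Since $F\le1$, Bessel's inequality gives $D\le1$. Since $F(a)\le a/\delta$, Eq. 3.3 and Lemma 3.2 give $D\le\delta^{-1}\sum_jw_{B_j}$. Hence $D\le F(\sum_jw_{B_j})\le\sum_jF(w_{B_j})$. By Eq. 3.2,

$$S_\delta(G_1)=\iint D\,\frac{dt\,d\xi}{(2\pi)^d}\le\sum_{j=1}^c\iint F(w_{B_j})\,\frac{dt\,d\xi}{(2\pi)^d}.\tag{3.7}$$

Lemma 3.3 completes the proof. $\square$

### 3.4 Covers, flat boxes and large boxes

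This section derives three consequences. The first is the $\epsilon$-cover bound sought in Section 3.4 of [6].

**Corollary 3.5.** *If $N$ cubes of side $\sqrt\epsilon$ cover $X$, then $R_\delta(G_\epsilon)\le(2\Lambda)^dN$.*

*Proof.* Take $\theta=1$ in Eq. 3.6, and note that $\frac{2\sqrt2}{\pi}\sqrt\Lambda+\Lambda\le2\Lambda$. $\square$

Next, as in Eq. 1.2, only the intrinsic dimension of each box matters.

**Corollary 3.6.** *Eq. 3.6 remains valid when every factor with $L_i^{(j)}=0$ is replaced by $1$.*

*Proof.* For one box, apply Proposition 3.4 in its affine hull. If the box is a point, the soft rank is $1$.

For several boxes, assign each data point to one box that contains it, and discard unused boxes. On the span of the $\phi_{x_k}$, this splits $AA^*$ as $\sum_jA_jA_j^*$, where $A_j^*A_j$ is the kernel matrix of the $j$-th group. Rotfel'd's inequality [11] states that $\operatorname{tr}f(P+Q)\le\operatorname{tr}f(P)+\operatorname{tr}f(Q)$ for positive semidefinite matrices $P,Q$ and concave $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. Since $\|A_jA_j^*\|\le\sigma_0$, it gives

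$$S_\delta(G_1)\le\sum_j\operatorname{tr}F(A_jA_j^*/\sigma_0)\le\sum_jS_\delta(A_j^*A_j).$$

Apply the one-box case to each term. $\square$

Finally, for $d\ge2$ there is a range in which the original inequality needs no correction.

**Corollary 3.7.** *Let $d\ge2$ and $\delta\le10^{-4}$. If all sides of the covering boxes have length at least $400\sqrt{\epsilon\Lambda}$, then Eq. 1.2 holds as stated, with no separation assumption.*

*Proof.* Take $\theta=1/48$, so that $\alpha=4/49$ and $\beta=12/49$. Consider one term of Eq. 3.7. Use Eq. 3.4 to separate the individual coordinates of $t$, then $\lfloor d/2\rfloor$ pairs of coordinates of $\xi$, and the remaining coordinate of $\xi$ if $d$ is odd. The corresponding functions $V(\rho)$ are

$$L_i+7\sqrt\rho,\qquad\frac\pi4\Big(2\sqrt{\rho/\beta}\Big)^2,\qquad2\sqrt{\rho/\beta}.$$

All are concave. By Eq. 3.5 and $\lfloor d/2\rfloor\ge d/3$, the term is at most

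$$\prod_{i=1}^d\left[\Big(\frac\pi4\Big)^{1/3}\sqrt{\frac{49}{48}}\,\sqrt{\frac\Lambda\ell}\,\Big(1+\frac{7\sqrt\Lambda}{L_i}\Big)\right]\frac{2L_i}{\pi}\sqrt\ell.$$

Each bracket is at most $0.923\cdot1.011\cdot1.053\cdot1.0175<1$. $\square$

## 4 Counterexamples and sharpness

This section shows that both terms of $C$ had to be changed. Throughout, $\epsilon=1$.

**Example 4.1.** Let $X=\{0,\frac12\}$ and $\delta=0.1$. The eigenvalues of $G_1$ are $1\pm e^{-1/4}$, and their ratio is $\tanh(1/8)>0.12$. Hence $R_\delta(G_1)=2$, whereas

$$C(\tfrac12,1,0.1)=1+\frac{\sqrt{\ln10}}{\pi}<1.49.$$

The same two points, in a box whose other sides are sufficiently short, contradict Eq. 1.2 in every dimension.

For the next two results, let $G_{n,h}$ be the kernel matrix of the grid $\{0,h,\dots,(n-1)h\}$, whose length is $L=(n-1)h$.

### 4.1 The leading term

**Proposition 4.2.** *For every $0<\delta<1$ there is $h>0$ such that $1/h>\frac2\pi\sqrt\ell$ and, for all $n$,*

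$$R_\delta(G_{n,h})=n=L/h+1.$$

*Proof.* Let $\gamma_h(\omega)=\sum_{k\in\mathbb Z}e^{-h^2k^2}e^{ik\omega}$. Since

$$v^*G_{n,h}v=\frac1{2\pi}\int_{-\pi}^{\pi}\gamma_h(\omega)\Big|\sum_kv_ke^{ik\omega}\Big|^2d\omega,$$

all eigenvalues lie between $\min\gamma_h$ and $\max\gamma_h=\gamma_h(0)$. By Poisson summation,

$$\gamma_h(\omega)=\frac{\sqrt\pi}{h}\,e^{-\omega^2/(4h^2)}\sum_{m\in\mathbb Z}e^{-\pi^2m^2/h^2}\cosh(\pi m\omega/h^2).$$

Therefore $\gamma_h(\omega)/\gamma_h(0)>e^{-\pi^2/(4h^2)}$ on all of $[-\pi,\pi]$. At $h=\pi/(2\sqrt\ell)$, the right-hand side equals $\delta$. By continuity and compactness, $\min\gamma_h>\delta\gamma_h(0)$ also holds for a slightly smaller $h$. $\square$

Thus Eq. 1.2 fails by an amount that grows linearly in $L$. The best possible coefficient of $L$ on the line is strictly larger than $\frac2\pi\sqrt\ell$. By Proposition 3.4 with $\theta=1/\Lambda$, it is at most $\frac2\pi\sqrt{\ell+2}$.

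### 4.2 The additive term

**Proposition 4.3.** *For every $a>0$ there is $b>0$ such that, for all sufficiently small $\delta$, some grid satisfies*

$$R_\delta(G_{n,h})\ge aL\sqrt\ell+b\ell.$$

*Proof.* For $0<\eta\le\frac12$, put $K=\ln(e^2/\eta)$. Since $\eta K\to0$ as $\eta\to0$, we can fix $\eta$ so that $a\sqrt{\eta/(2K)}\le1/(16K)$. For $\ell\ge2K$, take $n=\lfloor\ell/(2K)\rfloor$ and $h=\sqrt{\eta/n}$.

The entries of $G_{n,h}$ are $e^{-h^2j^2}(e^{2h^2j})^ke^{-h^2k^2}$, where $0\le j,k<n$. Vandermonde's formula gives

$$\det G_{n,h}=\prod_{j<k}\big(1-e^{-2h^2(k-j)}\big)\ge\prod_{k=0}^{n-1}h^{2k}k!\ge(h^{2n}n!)^n\ge(\eta/e)^{n^2}.$$

Here we used, in order, that $1-e^{-x}\ge x/2$ on $[0,1]$, that $h^{2k}k!$ decreases for $0\le k\le n$, and that $n!\ge(n/e)^n$.

Write $R=R_\delta(G_{n,h})$. Since $\sigma_0\le n$, we also have $\det G_{n,h}\le n^n\delta^{n-R}\le e^{n^2-\ell(n-R)}$. The two estimates give $\ell(n-R)\le Kn^2\le\ell n/2$. Hence

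$$R\ge\frac n2\ge\frac{\ell}{8K},\qquad\text{while}\qquad aL\sqrt\ell\le a\sqrt{\eta n\ell}\le\frac{\ell}{16K}.$$

Take $b=1/(16K)$. $\square$

In particular, multiplying the right-hand side of Eq. 1.2 by an absolute constant does not repair it. For each fixed $\theta$, the additive term in Eq. 1.3 has the optimal order.

## Conclusions

The rank bound of [6] is false as stated, and it holds once $C$ is replaced by $C_\theta$. One pointwise estimate and one area computation treat intervals, boxes and arbitrary box covers together.

Two questions are not settled here: 1. What is the exact best coefficient of $L$ on the line for a given $\delta$? 2. For $d\ge2$, what is the full range of validity of Eq. 1.2? The constants in Corollary 3.7 have not been optimized.
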